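# IID Perturbed Leaders on Acyclic Networks: The Regret Exponent Is 3/2 − Θ(log k / log d)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the regret bound of Follow the Perturbed Leader (FTPL) can be improved for online shortest paths. Consider acyclic networks with at most $d=k^D$ edges, paths of at most $k$ edges, and edge losses in $[0,1]$. For $d\ge 2k$ and $T\ge 64k\log d$, we construct a series-parallel network on which every FTPL algorithm with loss-independent IID edge perturbations has regret $\Omega(k^{3/2-42/D}\sqrt T)$. The perturbation law is arbitrary and may change between rounds.

Conversely, tuned Gaussian FTPL has regret $k^{3/2-\Omega(1/D)}\sqrt T$ on every such acyclic network, up to factors polylogarithmic in $d$. Thus networks of polynomial size come arbitrarily close to the known exponent $3/2$, but never attain it. We also show that, for long horizons, the exponent of Gaussian FTPL with a fixed scale is at least $9/7$ on the directed square grid.

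## 1. Introduction

Routing is a standard application of Follow the Perturbed Leader. In each round the learner adds independent noise to the cumulative loss of every edge and computes one shortest path. If paths have $k$ edges, the usual analysis gives regret $k^{3/2}\sqrt T$ up to logarithms, whereas the minimax rate is $k\sqrt T$ up to logarithms.

Cohen & Hazan (2015) showed that part of this gap is real for general decision sets, with a lower bound of exponent $5/4$. They suggested that their upper bound misses an interaction between the extra factor and the size of the problem. We determine that interaction for shortest paths in acyclic networks, up to constants in the exponent. The relevant measure of size is $D=\log d/\log k$.

Their exponent $5/4$ arises because a sum of $k$ perturbations fluctuates by $\sqrt k$. In a network, however, the noise that separates two routes is a minimum over many such sums. If this minimum fluctuates by only $k^\chi$, the same argument gives exponent $3/2-\chi/2$. Our lower bound makes $\chi$ small for all perturbation laws at once. Our upper bound limits the instability that any network of a given size can produce.

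### 1.1. Related work

Online shortest paths were studied by Takimoto & Warmuth (2003), and with FTPL by Kalai & Vempala (2005). Koolen et al. (2010) obtained the minimax rate $O(k\sqrt{T\log(d/k)})$ by mirror descent.

For FTPL, Neu & Bartók (2013) proved $O(k^{3/2}\sqrt{T\log d})$ with exponential noise. Cohen & Hazan (2015) proved $O(k\sqrt{T\log|\mathcal X|})$ with Gaussian noise, where $\mathcal X$ is the decision set. The generic Gaussian smoothing argument (Duchi et al., 2012; Abernethy et al., 2014) gives $\tilde O(kd^{1/4}\sqrt T)$, which improves on $k^{3/2}$ only when $d<k^2$. Negrea et al. (2026) recently analyzed correlated Gaussian noise, with gains for restricted loss sets. For losses in $[0,1]^d$ they recover the bound of Cohen & Hazan, and report knowing no better general bound for FTPL.

The lower bound of Cohen & Hazan is $\Omega(d^{5/4}\sqrt T)$, for IID logconcave noise on a set with $k=\Theta(d)$. It adapts a construction of Audibert et al. (2013). We keep their scheme of two adversaries, one for large noise and one for small noise.

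Our hard network is built from the diamond lattice, whose fluctuations were studied nonrigorously by Derrida & Griffiths (1989). Unusually small fluctuations of an optimum are known as superconcentration (Chatterjee, 2014). Our upper bound uses a multiscale form of the isolation lemma (Mulmuley et al., 1987). Shifting edge weights is an established way to prove anticoncentration on planar lattices; see Bates & Chatterjee (2020). Here we need an estimate that is uniform over graphs and cumulative losses. For the grid we use the Brownian approximation of Bodineau & Martin (2005).

### 1.2. Contributions

- On every acyclic network, tuned Gaussian FTPL has regret $O(\sqrt D(\log d)^{1/4}k^{3/2-c/D}\sqrt T)$ for an absolute constant $c>0$ (Theorem 1).
- For $d\ge2k$ and $T\ge64k\log d$, one series-parallel network forces regret $\Omega(k^{3/2-42/D}\sqrt T)$ on all IID FTPL algorithms (Theorem 4). No density, moment or logconcavity assumption is needed. With $d=\lceil k^{\log k}\rceil$ the bound is $\Omega(k^{3/2}\sqrt T)$.
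- On the directed $n\times n$ grid with $T\ge n^3$, Gaussian FTPL with any fixed scale has regret $\tilde\Omega(n^{9/7}\sqrt T)$ (Theorem 8).

## 2. Preliminaries

### 2.1. Online shortest paths

Let $2\le k\le d$ and $D=\log d/\log k$, with natural logarithms. A *$(k,d)$-network* is a directed acyclic graph with a source, a sink and at most $d$ edges, in which every source-sink path has at most $k$ edges. Parallel edges are allowed, and every edge is assumed to lie on a source-sink path. We write $\mathcal X$ for the set of incidence vectors of these paths, so $|\mathcal X|\le d^k$.

An oblivious adversary chooses loss vectors $\theta_1,\dots,\theta_T$ with entries in $[0,1]$. In round $t$ the learner knows $\Theta_t=\sum_{\tau<t}\theta_\tau$ and selects $x_t\in\mathcal X$. Its regret is
$$\mathrm{Regret}=\sum_{t=1}^T\langle x_t,\theta_t\rangle-\min_{x\in\mathcal X}\langle x,\Theta_{T+1}\rangle .$$
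In lower bounds we may randomize the losses, since some fixed sequence does at least as well as the average.

### 2.2. Perturbed leaders

An *IID FTPL algorithm* plays
$$x_t\in\arg\min_{x\in\mathcal X}\langle x,\Theta_t+\gamma_t\rangle,$$
where the coordinates of $\gamma_t$ are independent with a common law $\mu_t$ on $\mathbb R$. This law may depend on $t$, $T$ and the network, but not on the losses. Ties may be broken by any rule.

*Gaussian FTPL* with scale $\eta>0$ is the case $\mu_t=\mathcal N(0,\eta^2)$. It is Algorithm 1 of Cohen & Hazan (2015).

## 3. Upper bound

**Theorem 1.** *There are absolute constants $c,C>0$ such that Gaussian FTPL on any $(k,d)$-network satisfies*
$$\mathbb E[\mathrm{Regret}]\le\eta\sqrt{2k\log|\mathcal X|}+\frac{CDk^{2-2c/D}\,T}{\eta}.$$
*For $\eta=(DTk^{1-2c/D})^{1/2}(\log d)^{-1/4}$, this is $O(\sqrt D(\log d)^{1/4}k^{3/2-c/D}\sqrt T)$.*

The proof shows that a long detour from the shortest path is rarely cheap. Fix a vector $z$, let $\omega$ be a standard Gaussian vector, and give edge $e$ length $z_e-\omega_e$. Let $\hat\pi$ be the shortest source-sink path, which is almost surely unique.

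A *block of level $j$* is a set of positions $\{(i-1)4^j+1,\dots,i4^j\}$ with $i\ge1$. Write $\pi[B]$ for the edges of a path $\pi$ at the positions in $B$. Let $\mathrm{gap}_B$ be the least length of a source-sink path containing no edge of $\hat\pi[B]$, minus the length of $\hat\pi$. Set $\mathrm{gap}_B=\infty$ if there is no such path, or if $\hat\pi$ has fewer than $\max B$ edges.

**Lemma 2.** *For every $z$, $q\ge1$, $g>0$ and block $B$ of size $r\le k$,*
$$\Pr[\mathrm{gap}_B<g]\le 2gq\,d^{2/q^2}\,r^{-1/(3000q)} .$$

*Proof of Theorem 1.* The expected regret is unchanged if the same perturbation $-\eta\omega$ is used in every round. The be-the-leader inequality (Kalai & Vempala, 2005) and the Gaussian maximal inequality then give
$$\mathbb E[\mathrm{Regret}]\le\eta\sqrt{2k\log|\mathcal X|}+\sum_{t=1}^T\mathbb E\langle x_t-x_{t+1},\theta_t\rangle .$$
Fix $t$ and put $z=\Theta_t/\eta$, so that $x_t=\hat\pi$. The inner product is at most $|x_t\setminus x_{t+1}|$, the number of edges in $x_t$ but not in $x_{t+1}$.

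By acyclicity, the two paths visit their common vertices in the same order. Between consecutive common vertices they either share one edge or are edge-disjoint. Consider an edge-disjoint stretch on which $x_t$ has $n$ edges. The segment of $x_{t+1}$ is optimal after $\theta_t/\eta$ is added to the lengths. Substituting it into $x_t$ therefore increases the old length by at most $n/\eta$.

The $n$ positions of this stretch contain a block $B$ with $n<8|B|$, and hence $\mathrm{gap}_B<8|B|/\eta$. Different stretches give different blocks, so
$$|x_t\setminus x_{t+1}|\le\sum_{B\subseteq[k]}8|B|\,\mathbf 1\big[\mathrm{gap}_B<8|B|/\eta\big].$$
There are at most $k/r$ blocks of size $r$. Applying Lemma 2 and summing a geometric series,
$$\mathbb E|x_t\setminus x_{t+1}|\le 256\,q\,d^{2/q^2}k^{2-1/(3000q)}/\eta .$$
Take $q=12000D$. Then $d^{2/q^2}=k^{1/(6000q)}$, and the theorem follows. □

### 3.1. Shortening a path

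To prove Lemma 2, we shorten $\hat\pi[B]$ by a flow that loses little Gaussian measure. For a smooth bounded vector field $V$, write
$$Vh=\langle V,\nabla h\rangle,\qquad\delta(V)=\langle\omega,V\rangle-\operatorname{div}V .$$
Then $\delta(hV)=h\delta(V)-Vh$. Let $\Phi_\tau$ be the flow of $V$, and put $J_\tau(\omega)=\exp(-\int_0^\tau\delta(V)(\Phi_s\omega)\,ds)$. Liouville's formula for the Jacobian gives
$$\mathbb E[h(\Phi_\tau\omega)J_\tau(\omega)]=\mathbb E[h(\omega)]\qquad(h\ge0,\ \tau\in\mathbb R).\tag{1}$$

In the rest of this section, a *path* is nonempty, starts at the source and may end anywhere. Let $E_\pi$ be the set of edges lying on paths to the endpoint of $\pi$. Fix a truncation level $L>0$ and define the closed set
$$K_\pi=\{\omega:\ \pi\text{ is a shortest path to its endpoint, and }\omega_e\ge-L\text{ for all }e\in E_\pi\}.$$
This set depends only on the coordinates in $E_\pi$. If $\rho$ is a prefix of $\pi$, then $E_\rho\subseteq E_\pi$ and $K_\pi\subseteq K_\rho$. By acyclicity, the edges of $\pi$ that follow $\rho$ are not in $E_\rho$.

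**Lemma 3.** *Let $q\ge1$, $j\ge0$ and $\Lambda_j=q(1-\frac1{2000q})^j$. There are smooth functions $f^j_\pi\ge0$ for all paths $\pi$, and smooth fields $V^j_\pi$ for all paths whose number of edges is a multiple of $4^j$, with the following properties.*

*(a) Both depend only on the coordinates in $E_\pi$. The function $f^j_\pi$ is at least $1$ on $K_\pi$, and vanishes when one of these coordinates is below $-L-1$.*

*(b) $\sum_\pi\mathbb Ef^j_\pi\le2^{j+1}d$.*

*(c) $V^j_\pi(\omega)$ is a probability vector supported on the last $4^j$ edges of $\pi$.*

*(d) Let $S^j_\pi$ be the sum of $f^j_\rho$ over the $4^j$ longest prefixes $\rho$ of $\pi$, including $\pi$ itself. On $K_\pi$ we have $\delta(V^j_\pi)\le\Lambda_j(S^j_\pi)^{1/q^2}$.*

*Proof of Lemma 2.* Let $r=4^j$. Fix a source-sink path $\pi$ with at least $\max B$ edges. Let $\rho$ be its prefix with $\max B$ edges, and let $V=V^j_\rho$.

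In time $\tau\ge0$, the flow of $V$ shortens $\pi$ by exactly $\tau$. It shortens every other path by at most $\tau$, and does not affect paths that avoid $\pi[B]$. Hence $\Phi_\tau K_\pi\subseteq K_\pi$, and $\mathrm{gap}_B\ge g$ on $\Phi_gK_\pi$. By (1),
$$\begin{aligned}
\Pr[K_\pi,\ \mathrm{gap}_B<g]&\le\Pr[K_\pi]-\Pr[\Phi_gK_\pi]=\mathbb E[\mathbf 1_{K_\pi}(1-J_g)]\\
&\le\int_0^g\mathbb E\big[\mathbf 1_{K_\pi}\,\delta(V)_+(\Phi_\tau\omega)\,J_\tau\big]\,d\tau\le g\,\mathbb E[\mathbf 1_{K_\pi}\delta(V)_+].
\end{aligned}$$
The sets $K_\pi$ of source-sink paths are disjoint up to null sets, and they cover $\{\min_e\omega_e\ge-L\}$. Sum over $\pi$ and use (d), bounding $S^j_\rho$ by the sum of all the functions $f^j$. Jensen's inequality and (b) give
$$\Pr[\mathrm{gap}_B<g,\ \min\nolimits_e\omega_e\ge-L]\le g\Lambda_j(2^{j+1}d)^{1/q^2}.$$
Finally, $\Lambda_j\le qr^{-1/(3000q)}$ and $2^j\le d$. Let $L\to\infty$. □

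### 3.2. Constructing the fields

At each level we average the fields of four consecutive blocks. If their sums $S$ are very unequal, averaging already improves (d). Otherwise we gain by transferring weight from the fourth block to the second.

*Proof of Lemma 3.* **Level zero.** Let $e$ be the last edge of $\pi$. Take $V^0_\pi$ to be the unit vector of $e$. Take $f^0_\pi=\chi_\pi\exp(\omega_e^2/4)$, where $\chi_\pi$ is a smooth $[0,1]$-valued cutoff in the coordinates $E_\pi$, equal to $1$ on $K_\pi$ and supported in a small neighborhood of it.

Almost surely, at most one path ending with a given edge is shortest to its endpoint. Since $\mathbb E\exp(\omega_e^2/4)=\sqrt2$, small enough neighborhoods give (b). Properties (a) and (c) are clear, and (d) follows from $\omega_e\le q\exp(\omega_e^2/(4q^2))$.

**The new functions.** Suppose that level $j$ is constructed, and split each block of level $j+1$ into quarters. If the last position of a path $\rho$ is not in a third quarter, put $f^{j+1}_\rho=f^j_\rho$.

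Otherwise, let $\pi_1,\pi_2$ be the prefixes of $\rho$ that end with the first and second quarters of that block. Abbreviate $V_i=V^j_{\pi_i}$, $S_i=S^j_{\pi_i}$ and $\delta_i=\delta(V_i)$. Set
$$U=\frac{1+S_1}2,\qquad\kappa=\frac{\Lambda_j}2U^{1/q^2}.$$
Both are positive. They are constant along the flow of $V_2$, which moves no coordinate of $E_{\pi_1}$. Using this flow, define
$$R_\rho(\omega)=\int_0^\infty\kappa e^{-\kappa\tau}f^j_\rho(\Phi_{-\tau}\omega)J_{-\tau}(\omega)\,d\tau,\qquad f^{j+1}_\rho=f^j_\rho+R_\rho .$$

The backward flow never raises a coordinate, and it lowers the sum of the moving coordinates at unit speed. By (a), the integrand therefore vanishes after a locally bounded time. Thus $R_\rho$ is smooth, and $f^{j+1}_\rho$ satisfies (a).

Apply (1) to $h=\kappa e^{-\kappa\tau}f^j_\rho$ and integrate over $\tau$. This gives $\mathbb ER_\rho=\mathbb Ef^j_\rho$, which proves (b). Differentiating along the flow gives
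$$V_2R_\rho=(\delta_2-\kappa)R_\rho+\kappa f^j_\rho.\tag{2}$$

**The new field.** Let $\pi$ end with a full block of level $j+1$. Define $\pi_i,V_i,S_i,\delta_i$ as above for all four quarters. Let $R$ be the sum of $R_\rho$ over the prefixes ending in the third quarter, so that
$$S:=S^{j+1}_\pi=S_1+S_2+S_3+S_4+R.$$
Put $A=e^{-q}U$ and
$$\mu=\tfrac18\big(1-(1+R/A)^{-1/q}\big),\qquad V^{j+1}_\pi=\tfrac14\sum_{i=1}^4V_i+\mu(V_2-V_4).$$
Since $0\le\mu\le1/8$, this field satisfies (a) and (c).

The function $\mu$ depends only on the coordinates in $E_{\pi_3}$, so $V_4\mu=0$. Let $\beta=(1+R/A)^{-1/q}/(8q)$, which is at most $1/8$. Using $V_2A=0$ and (2),
$$\delta(V^{j+1}_\pi)=\tfrac14\sum_i\delta_i+\mu(\delta_2-\delta_4)-\beta\,\frac{(\delta_2-\kappa)R+\kappa S_3}{A+R}.$$
Each $\delta_i$ has coefficient at least $1/8$ in this expression.

Now work on $K_\pi$, and put $\bar\delta=\Lambda_jS^{1/q^2}$. By induction, $\delta_i\le\Lambda_jS_i^{1/q^2}\le\bar\delta$. Also $S_1\ge1$, so $U\le S$ and $\kappa\le\bar\delta/2$. Therefore
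$$\delta(V^{j+1}_\pi)\le\bar\delta-\frac18\sum_i(\bar\delta-\delta_i)-\beta\kappa\,\frac{R+S_3}{R+A},\tag{3}$$
and every subtracted term is nonnegative. There are two cases.

- Suppose $S_i\le e^{-q}S$ for some $i$. Then $\bar\delta-\delta_i\ge(1-e^{-1/q})\bar\delta\ge\bar\delta/(2q)$.
- Suppose $S_i>e^{-q}S$ for all $i$. Then $A\le S_3$ and $U\ge e^{-q}S/2$. It follows that $\kappa\ge\bar\delta/(4e)$ and $1+R/A\le1+2e^{2q}\le e^{3q}$. The last term of (3) is thus at least $\bar\delta/(32e^4q)$.

In both cases $\delta(V^{j+1}_\pi)\le(1-\frac1{2000q})\bar\delta$, which is (d). □

## 4. Lower bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all $k\ge2$ and $d\ge2k$ there is a series-parallel $(k,d)$-network such that, for every $T\ge64k\log d$, every IID FTPL algorithm satisfies*
$$\sup_{\text{adversary}}\mathbb E[\mathrm{Regret}]\ge c\,k^{3/2-42/D}\sqrt T .$$

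*Proof.* If $D<42$ or $k<8$, take two disjoint paths of $k$ edges. In each round, give loss $1$ to every edge of a randomly chosen path. Every learner then has expected regret $\Omega(k\sqrt T)$, which suffices.

Otherwise, let $n=2^j$ be the power of two in $(k/4,k/2]$, and set
$$b=\lfloor d^{1/(4j)}\rfloor,\qquad\sigma=e^{5j/\log b},\qquad R=\sqrt{Tn/\sigma}.$$
Then $j\ge2$, $b\ge16$ and $\log b\ge(\log d)/(8j)$. Hence $\sigma\le k^{84/D}$. Below we construct a network and two adversaries. By Lemmas 5 and 6, one of them forces expected regret $\Omega(nR)$. Since $nR\ge\frac18k^{3/2-42/D}\sqrt T$, the theorem follows. □

We now define the network. The diamond lattice $H_0$ is a single edge. The lattice $H_{i+1}$ has $b$ parallel branches, each made of two copies of $H_i$ in series. Thus $H_j$ has $N=(2b)^j$ edges, and each of its source-sink paths has $n$ edges.

Let $a=\lceil\log_2(8N)\rceil$ and $W=8aN$. Obtain $H$ from $H_j$ by replacing each edge with a bundle of $a$ parallel edges. The network consists of two copies of $H$ in parallel, followed in series by $k-n$ bundles of $W+1$ parallel edges each. Since $a\le N$ and $10k\le N$, its number of edges is at most
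$$10kN^2\le N^3\le b^{4j}\le d.$$

Let $l_t$ be a $(1/W)$-quantile of $\mu_t$, and let $m_t$ be a median. Call round $t$ *wide* if $m_t-l_t\ge R$, and *narrow* otherwise.

### 4.1. The first adversary

This adversary marks one edge in each of the last $k-n$ bundles. In every round, the unmarked edges of these bundles receive loss $R/T\le1$. All other edges receive $0$.

**Lemma 5.** *If at least $T/8$ rounds are wide, the expected regret is at least $nR/27$.*

*Proof.* The best path has loss $0$. Fix a wide round and one of these bundles. With probability at least $\frac12(1-(1-1/W)^W)\ge0.3$, the marked edge has noise at least $m_t$ and some unmarked edge has noise at most $l_t$. Their cumulative losses differ by less than $R$, so the learner then avoids the marked edge. The expected regret is at least $0.3\,(k-n)(R/T)(T/8)\ge nR/27$. □

### 4.2. The second adversary

This adversary first plants Gaussian losses in the two copies of $H$. Their purpose is to reduce arbitrary noise to the logconcave case. It then makes the learner oscillate between the copies.

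Draw independent standard Gaussians $g_e$, one for each edge of $H_j$. Let $s=\sqrt{2\log(16N)}$, and let $\bar g_e$ be $g_e$ clipped to $[-s,s]$. In each of the first $\tau=\lceil T/4\rceil$ rounds, all edges of bundle $e$, in both copies, receive loss $R(\bar g_e+s)/\tau$. These losses lie in $[0,1]$, because $2sR\le2\sqrt{Tk\log d}\le T/4$.

The remaining rounds are grouped into at least $T/4$ pairs. In the first round of a pair, a fresh fair coin selects one copy, and all its edges receive loss $1$. In the second round, all edges of the other copy receive loss $1$. All unspecified losses are $0$.

**Lemma 6.** *If fewer than $T/8$ rounds are wide, the expected regret is at least $nR/13000$.*

We use the following estimate, proved in Section 4.3.

**Lemma 7.** *Let $b\ge16$ and $j\ge1$. Give the edges of $H_j$ IID lengths with a logconcave density and standard deviation $v$. The length of the shortest source-sink path has standard deviation at most $28e^{5j/\log b}v$.*

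*Proof of Lemma 6.* Every path loses exactly $n$ in each pair, and the losses in the first $\tau$ rounds are constant. The regret is therefore at least the sum, over pairs, of the learner's loss minus $n$.

In the first round of a pair, the learner's expected loss is $n/2$. Let $t$ be the second round. Let $Z,Z'$ be the perturbed distances across the two copies in round $t$, omitting the losses from paired rounds. Given $g$, they are independent and identically distributed.

Earlier pairs affect both copies equally, and the copy just charged is longer by $n$. By symmetry, the learner enters the other copy with probability at least $\frac12+\frac12\Pr[|Z-Z'|<n]$. So in expectation the pair contributes at least
$$\tfrac n2\Pr[|Z-Z'|<n]\ge0.\tag{4}$$

Suppose that $t$ is narrow. In the first copy, let $\xi_e$ be the least perturbation in bundle $e$, and let $\bar\xi_e$ be its value clipped to $[l_t,m_t]$. Then
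$$\Pr[\xi_e\ne\bar\xi_e]\le a/W+2^{-a}\le\frac1{4N},\qquad\Pr[g_e\ne\bar g_e]\le\frac1{8N}.$$
Let $Z^*$ be the distance across $H_j$ with edge lengths $R(g_e+s)+\bar\xi_e$. A union bound gives $\Pr[Z=Z^*]\ge5/8$.

These edge lengths are IID, with variance at most $5R^2/4$. Their density $p$ is logconcave. Indeed, $\bar\xi_e$ lies in an interval of length less than $R$, so
$$(\log p)''(y)=-R^{-2}+R^{-4}\operatorname{Var}\big(\bar\xi_e\mid R(g_e+s)+\bar\xi_e=y\big)<0 .$$
By Lemma 7, $Z^*$ has standard deviation at most $32R\sigma$. By Chebyshev's inequality, $Z$ lies in a fixed interval of length $192R\sigma$ with probability at least $5/8-1/9>1/2$.

Since $R\sigma/n=\sqrt{T\sigma/n}\ge1$, this interval is covered by at most $193R\sigma/n$ disjoint half-open intervals $I_i$ of length $n$. The inequalities of Jensen and Cauchy–Schwarz give
$$\Pr[|Z-Z'|<n]\ge\sum_i\mathbb E\big[\Pr[Z\in I_i\mid g]^2\big]\ge\sum_i\Pr[Z\in I_i]^2\ge\frac n{772R\sigma}.$$
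At least $T/8$ pairs have a narrow second round. Sum (4) over them and use $Tn/\sigma=R^2$. □

### 4.3. Fluctuations on the diamond lattice

Let $X$ have a logconcave density $p$ and distribution function $F$, and put $I_X(u)=p(F^{-1}(u))$ for $0<u<1$. We use three standard facts.

- The function $I_X$ is concave. Sums of independent logconcave variables are logconcave, and so are their survival functions (Prékopa, 1973). Hence a minimum of IID logconcave variables is logconcave.
- We have $1/\sqrt{12}\le\operatorname{sd}(X)\sup p\le1$. The lower bound holds for every density. For the upper bound see Lovász & Vempala (2007, Lemma 5.5).
- If $I_X\ge I_Y$, and $Z$ is logconcave and independent of $X$ and $Y$, then $I_{X+Z}\ge I_{Y+Z}$. This is the preservation of the dispersive order under logconcave convolution (Lewis & Thompson, 1981).

*Proof of Lemma 7.* Let $M_i$ be the distance across $H_i$. It is logconcave, and $M_{i+1}$ is the minimum of $b$ independent copies of $M_i+M_i'$, where the prime denotes an independent copy.

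Put $\alpha=b^{-1/4}\le1/2$ and $h_i=I_{M_i}(\alpha)/\alpha$. By concavity,
$$h_0\ge2I_{M_0}(1/2)\ge\sup I_{M_0}\ge1/(\sqrt{12}\,v).$$

Let $Y=\frac{1-\alpha}{\alpha}E'-E$, where $E,E'$ are independent standard exponentials. Then $I_Y(u)=\min\{u,(1-u)\alpha/(1-\alpha)\}$, and concavity gives $I_{M_i}\ge h_iI_Y=I_{Y/h_i}$. Two applications of the third fact give
$$I_{M_i+M_i'}\ge h_iI_{Y+Y'}.$$

Write $Y+Y'=Q-G$, where $G$ is a sum of two standard exponentials, and $Q\ge0$ is independent of $G$ with $\mathbb Ee^{-Q}=\alpha^2$. For $y\le0$,
$$\Pr[Y+Y'\le y]=\mathbb E[(1+Q-y)e^{y-Q}]=\alpha^2(1+w-y)e^y,$$
where $w\ge0$ is a constant. If this probability equals $u'\le1/b$, then $-y\ge\log(\alpha^2b)=\frac12\log b$. Every such $u'$ is attained at some $y\le 0$, since $1/b\le\alpha^2$. Differentiating,
$$I_{Y+Y'}(u')=u'\Big(1-\frac1{1+w-y}\Big)\ge\frac{u'}{1+2/\log b}.$$

For $u\le1/2$, take $u'=1-(1-u)^{1/b}$, so that $u/b\le u'\le1/b$. Then
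$$I_{M_{i+1}}(u)=b(1-u')^{b-1}I_{M_i+M_i'}(u')\ge\frac{h_i\,u(1-u)}{1+2/\log b}.\tag{5}$$
At $u=\alpha$ this gives $h_{i+1}\ge h_ie^{-2\alpha-2/\log b}\ge h_ie^{-5/\log b}$, because $\alpha\log b\le4/e$. At $u=1/2$ it gives $I_{M_j}(1/2)\ge h_{j-1}/8$. Hence $\operatorname{sd}(M_j)\le8/h_{j-1}\le28e^{5j/\log b}v$. □

## 5. The square grid

Cohen & Hazan ran their experiment on a grid-like graph with edges in both directions. We show that the exponent $5/4$ is already exceeded on its acyclic counterpart. The vertices are $\{0,\dots,n\}^2$, the edges point east and north, and paths run from $(0,0)$ to $(n,n)$.

**Theorem 8.** *There is $c>0$ such that for all sufficiently large $n$, all $T\ge n^3$ and all $\eta>0$, Gaussian FTPL on this grid satisfies*
$$\sup_{\text{adversary}}\mathbb E[\mathrm{Regret}]\ge c\,n^{9/7}(\log n)^{-1/28}\sqrt T .$$

*Proof.* Let $\sigma=n^{3/7}(\log n)^{1/14}$ and $R=\sqrt{Tn/\sigma}$. We must force regret $\Omega(nR)$.

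*Case $\eta>R$.* Fix a staircase path through all the vertices $(i,i)$. In every round, give its edges loss $0$ and all other edges loss $R/T$. In each of the $n$ diagonal squares, the opposite two-edge route has smaller perturbed length with probability at least $\Pr[\mathcal N(0,1)<-1]>0.15$. When this happens, the learner omits a staircase edge of that square. All paths have $2n$ edges, so each omission costs $R/T$. The expected regret is at least $0.15nR$.

*Case $\eta\le R$.* Let $m=\lfloor(n/\log n)^{3/7}\rfloor$ and $h=n-m$. For independent standard Brownian motions $B_0,\dots,B_m$, consider
$$\max_{0=t_0\le\dots\le t_{m+1}=h}\ \sum_{i=0}^m\big(B_i(t_{i+1})-B_i(t_i)\big).$$
After subtracting $2\sqrt{h(m+1)}$ and dividing by $\sqrt h(m+1)^{-1/6}=O(\sigma)$, this converges in law to the Tracy–Widom distribution (see Bodineau & Martin, 2005, Section 2).

Give an $h\times m$ rectangle standard Gaussian edge lengths, and realize those in row $i$ as the increments of $-B_i$. With probability tending to one, all vertical edge lengths and all oscillations of the $B_i$ on unit intervals are $O(\sqrt{\log n})$. Rounding the times $t_i$ then shows that the corner-to-corner distance equals minus the maximum above, up to $O(m\sqrt{\log n})=O(\sigma)$.

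Call $(h,m)$ and $(m,h)$ the *gates*. A path through a gate crosses two such rectangles, up to transposition. So there is a constant $C$ such that, with probability at least $0.95$, the least unit-scale noise of a path through one gate is within $C\sigma$ of that through the other.

For $\lfloor T/4\rfloor$ rounds, the adversary gives loss $1$ to each edge entering a non-gate vertex of the antidiagonal from $(0,n)$ to $(n,0)$. Call the resulting cumulative loss $w$. Let $\ell$ and $\ell'$ be the indicators of the east and north edges before this antidiagonal. Then $\langle x,\ell+\ell'\rangle=n$ for every path $x$.

Let $\psi(i)$ be the learner's expected value of $\langle x,\ell\rangle$ at cumulative loss $w+i\ell$, and put $J=\lceil2CR\sigma/n\rceil$. By a union bound, with probability tending to one every path has noise at most $3nR$ in absolute value. Since $Jn+nR=o(T)$, the learner then passes through a gate whenever $|i|\le J$.

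Moreover, $J(h-m)>\eta C\sigma$. So with probability at least $0.9$, the learner uses gate $(h,m)$ at $i=-J$ and gate $(m,h)$ at $i=J$. Hence $\psi(-J)-\psi(J)\ge n/2$, and some integer $i\in[-J,J)$ satisfies
$$\psi(i)-\psi(i+1)\ge n/(4J).$$

The adversary reaches this state, up to a constant common to all paths, by playing $\ell$ or $\ell'$ for $|i|$ rounds. It then plays the pair $(\ell,\ell')$ at least $T/4$ times, with zero loss in any leftover round. In each pair every path loses $n$, while the learner loses $n+\psi(i)-\psi(i+1)$ in expectation. A path through a gate loses at most $Jn$ before the pairs begin. The expected regret is therefore at least $Tn/(16J)-Jn=\Omega(nR)$. □

## 6. Discussion and future work

Fix $D>1$ and consider long horizons. On acyclic networks with $k^D$ edges, the worst-case exponent of the best IID perturbed leader lies between $3/2-42/D$ and $3/2-c/D$. Gaussian noise attains the upper bound, so another IID law can change only the constant in front of $1/D$. We have not optimized the constants, and the improvement in Theorem 1 is asymptotic.

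Cohen & Hazan conjectured the rate $d^{5/4}\sqrt T$ in the regime $k=\Theta(d)$. Our results do not contradict this. They show that the exponent $5/4$ does not survive when $d$ is a larger polynomial in $k$, even on planar graphs. Cohen & Hazan also asked whether their lower bound needs logconcavity. On our networks, suboptimality needs no assumption on the common law.

The lower bound does not cover noise that is correlated or scaled separately for each edge, and the upper bound uses acyclicity. The exact exponent for a given $D$ remains to be determined. On the grid, Theorems 1 and 8 place the exponent of tuned Gaussian FTPL at or above $9/7$ and strictly below $3/2$. The $n^{1/3}$ fluctuations predicted by Kardar–Parisi–Zhang scaling suggest that it is at least $4/3$, which we do not prove.
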